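\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rint}{rint}
\DeclareMathOperator{\cons}{cons}
\DeclareMathOperator{\argmax}{argmax}
\newcommand{\R}{\mathbb{R}}

\title{On Convergence of Coordinate Minimization\\ to Sign Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Max-sum diffusion is a special case of coordinate minimization of a
pointwise maximum of affine functions. Werner proved that if the origin
lies in the relative interior of the convex hull of their gradients,
this method drives the violation of a local consistency condition to
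zero. The proofs known to us either analyze accumulation points of the
iterates or first show that the iterates converge. We give a shorter
proof that does neither. After a shift and a geometric rescaling, the
iterates are non-increasing in every component. The pigeonhole principle
then bounds the violation by a constant multiple of the decrease of the
objective over a fixed number of cycles. The proof needs only that the
objective be bounded from below, which is weaker than the original
assumption and allows the iterates to diverge.
\end{abstract}

\section{Introduction}

{\em Convergent message passing\/} is a family of algorithms that
optimize a dual LP relaxation of MAP inference in graphical models by
changing one variable, or one block of variables, at a time. It includes
max-sum diffusion \cite{Werner07,Schlesinger11} and
TRW-S~\cite{Kolmogorov06}. The dual objective is convex but not
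differentiable, so these algorithms may miss its minimum. What can be
expected in the limit is a {\em local consistency\/} of the active
terms. Werner~\cite{Werner17} extended max-sum diffusion to any
pointwise maximum of affine functions. His main result,
\cite[Theorem~10]{Werner17}, says that the violation of local
consistency tends to zero, under an assumption that keeps the iterates
bounded.

We know of two ways to prove this. The first was used for max-sum
diffusion by Schlesinger and Antoniuk~\cite{Schlesinger11}, adapted
in~\cite{Werner17}, and extended to general convex problems by Werner
and Pr\r{u}\v{s}a~\cite{WernerPrusa19}. It shows that while the
objective stalls, the set of active functions shrinks until it is
consistent. This fact is applied at accumulation points, which requires
boundedness of the iterates, continuity of the update, and continuity of
the violation.

The second and shorter way is due to Vor\'a\v{c}ek and
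Werner~\cite{Voracek24}. They sort the values of the affine functions,
weight them by a geometric progression, and prove that the weighted sum
drops in proportion to the length of each step. Once all the values are
shown to stay bounded, the iterates converge to a fixed point, and the
theorem follows by passing to the limit. Convergence of the iterates is
a stronger conclusion than that of~\cite{Werner17}, and we do not
reprove it.

We show that the theorem follows from one componentwise inequality for a
single update (Proposition~\ref{th:step}) and the pigeonhole principle
(Proposition~\ref{th:bound}). There is no sorting and no auxiliary
energy. We need no continuity, no lower bound on the individual values,
and no limit point of the iterates. As a result, the assumption can be
weakened to boundedness of the objective from below.

Two ingredients are borrowed. The slope estimates in the proof of
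Proposition~\ref{th:step}, and the constant $1+C/c$, appear in
\cite[Proposition~2.7]{Voracek24}. Counting how often a set of indices
can shrink is the argument used for exactly active functions in
\cite[\S A.1]{Werner17}. What we add is the componentwise inequality and
the rescaling it permits, which let us count along the actual iterates
even when the objective does not stall.

\section{Sign Consistency}

We recall the setting of~\cite{Werner17}. Let $[m]=\{1,\ldots,m\}$. For
$y\in\R^m$ and $\epsilon\ge0$, we write
\[
\max y=\max_{i\in[m]}y_i , \qquad
\argmax^\epsilon y=\{\,i\in[m]\mid y_i\ge\max y-\epsilon\,\} .
\]
Inequalities between vectors are componentwise. The objective is
\[
f(x)=\max(Ax+b) ,
\]
where $b\in\R^m$ and $A=(a_{ij})\in\R^{m\times n}$ has rows
$a_1^T,\ldots,a_m^T$. By LP duality, $f$~is bounded from below exactly
when $0\in\conv\{a_1,\ldots,a_m\}$, and $x$~is optimal exactly when the
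origin is a convex combination of the rows active at~$x$. Keeping only
the signs in the latter condition leads to the following notion.

\begin{definition}
A set $I\subseteq[m]$ is {\em consistent in coordinate\/} $j\in[n]$ if
the numbers $a_{ij}$, $i\in I$, either are all zero or include both a
negative and a positive one. It is {\em consistent\/} if this holds for
all $j\in[n]$.
\end{definition}

The violation of local consistency by the values $y=Ax+b$ is measured
by\footnote{In~\cite{Werner17}, consistency is defined for sets of sign
  vectors, and the condition in~\eqref{eq:e} is written as
  $\cons\{\,\sgn a_i\mid i\in\argmax^\epsilon y\,\}\neq\emptyset$, where
  $\cons S$ is the union of the consistent subsets of~$S$. This is the
  same condition, because $I$~is consistent iff
  $\{\,\sgn a_i\mid i\in I\,\}$ is.}
\begin{equation}
e(y)=\inf\{\,\epsilon\ge0\mid
\argmax^\epsilon y \text{ has a non-empty consistent subset}\,\} .
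\label{eq:e}
\end{equation}

\section{Coordinate Minimization with the Unique Rule}

As in~\cite{Werner17}, we assume throughout that $[m]$ is consistent.
Zero columns of~$A$ affect neither~$y$ nor~$e$, so we discard them (if
$A=0$, then $e=0$ and there is nothing to prove). Thus every column has
entries of both signs.

The {\em unique rule\/} chooses~$x_j$ to minimize the largest of the
affine functions in which $x_j$~occurs. In terms of the values~$y$, this
update is the map $p_j\colon\R^m\to\R^m$ that sends $y$ to the
vector~$y'$ given by
\begin{equation}
y'_i=y_i+a_{ij}d \quad (i\in[m]), \qquad\quad
\max_{i\mid a_{ij}<0}y'_i=\max_{i\mid a_{ij}>0}y'_i .
\label{eq:update}
\end{equation}
The second equation determines the step $d\in\R$ uniquely, because one
side is a decreasing and the other an increasing bijection of~$\R$ as a
function of~$d$. One {\em cycle\/} of the algorithm is the map
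$p=p_n\circ\cdots\circ p_1$, and $p^k$~stands for $k$~cycles.

\begin{theorem}
\label{th:main}
If $0\in\conv\{a_1,\ldots,a_m\}$, then
$\lim\limits_{k\to\infty}e(p^k(y))=0$ for every $y\in\R^m$.
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:proof}.
\end{proof}

This contains \cite[Theorem~10]{Werner17}, which draws the same
conclusion from $0\in\rint\conv\{a_1,\ldots,a_m\}$. The following
functions, taken from \cite[Examples~4 and~5]{Werner17}, show that our
assumption cannot be omitted and that it does not keep the iterates
bounded.

\begin{example}
Let $A$ have rows $(1,-1,-1)$, $(1,0,0)$, $(1,1,1)$, $(-1,1,0)$, and let
$y=(0,4,0,2)$. Then $p^k(y)=(-k,\,4-k,\,-k,\,2-k)$. Every non-empty
consistent set contains index~1, so $e(p^k(y))=4$ for all~$k$.

Now append the row $(0,0,0)$ with $y_5=0$. Theorem~\ref{th:main} applies,
although the first four values diverge as before. The iterates have no
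accumulation point, and the energy of~\cite{Voracek24} is unbounded.
\end{example}

\appendix

\section{Proof of Theorem~\ref{th:main}}
\label{sec:proof}

\subsection{Properties of One Update}

Two facts can be read off from~\eqref{eq:update}.
\begin{itemize}
\item[(a)] The map $p_j$ commutes with adding the same constant to all
components.
\item[(b)] If $y'=p_j(y)$ and $z\in\R$, then $\{\,i\mid y'_i\ge z\,\}$ is
consistent in coordinate~$j$. Indeed, the two maxima
in~\eqref{eq:update} are equal, so either both reach~$z$ or neither does.
\end{itemize}
Let $c$ and~$C$ be the least and the greatest absolute value of a
non-zero entry of~$A$, and put $K=1+C/c$.

\begin{proposition}
\label{th:step}
If $y\le0$, then $Kp_j(y)\le y$ for every $j\in[n]$.
\end{proposition}

\begin{proof}
Let $y'$ and~$d$ be as in~\eqref{eq:update}. If $a_{ij}=0$, then
$Ky'_i=Ky_i\le y_i$. Suppose $a_{ij}\neq0$. The common maximum
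in~\eqref{eq:update} is attained with a coefficient of each sign, hence
at some index~$l$ with $a_{lj}d\le-c|d|$. As $y_l\le0$, we get
$y'_i\le y'_l\le-c|d|$. Therefore
\[
Ky'_i=y'_i+(C/c)\,y'_i\le(y_i+C|d|)-C|d|=y_i . \qedhere
\]
\end{proof}

In particular, $y\le0$ implies $p_j(y)\le0$. By~(a), this means that no
update increases $\max y$.

\subsection{Convergence}

\begin{proposition}
\label{th:bound}
Every $y\in\R^m$ satisfies
$e(y)\le K^{mn}\bigl(\max y-\max p^m(y)\bigr)$.
\end{proposition}

\begin{proof}
By~(a) and~\eqref{eq:e}, adding a constant to all components of~$y$
changes neither side, so let $\max y=0$. The first $m$~cycles consist of
$N=mn$ updates. Let $y^{(t)}$ be the vector after $t$~of them. Applying
Proposition~\ref{th:step} to each update in turn gives
\[
0\ge y=y^{(0)}\ge Ky^{(1)}\ge K^2y^{(2)}\ge\cdots\ge K^Ny^{(N)} .
\]
Put $\epsilon=-K^N\max y^{(N)}\ge0$, which is the claimed bound, and
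$I_t=\{\,i\mid K^ty^{(t)}_i\ge-\epsilon\,\}$. Then
\[
\argmax^\epsilon y=I_0\supseteq I_1\supseteq\cdots\supseteq I_N\neq\emptyset .
\]
At most $m-1$ of these inclusions are strict, so $I_t$~stays the same
throughout one of the $m$~cycles. That cycle updates every coordinate,
so by~(b) this set is consistent. Hence $e(y)\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $\lambda\ge0$ with $\sum_i\lambda_i=1$ and $\sum_i\lambda_ia_i=0$.
An update adds a multiple of a column of~$A$ to~$y$, so it
preserves~$\lambda^Ty$. The non-increasing sequence $\mu_k=\max p^k(y)$
thus satisfies $\mu_k\ge\lambda^Tp^k(y)=\lambda^Ty$, and so it converges.
By Proposition~\ref{th:bound},
\[
0\le e(p^k(y))\le K^{mn}(\mu_k-\mu_{k+m})\to0 . \qedhere
\]
\end{proof}

We remark that the last bound telescopes, so the violations are even
summable:
\[
\sum_{k=0}^\infty e(p^k(y))\le mK^{mn}(\max y-\lambda^Ty) .
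\]
The constant is exponentially large and we have not tried to improve it.

\begin{thebibliography}{9}

\bibitem{Kolmogorov06}
V.~Kolmogorov.
\newblock Convergent tree-reweighted message passing for energy minimization.
\newblock {\em IEEE Trans.\ Pattern Analysis and Machine Intelligence},
  28(10):1568--1583, 2006.

\bibitem{Schlesinger11}
M.~I. Schlesinger and K.~Antoniuk.
\newblock Diffusion algorithms and structural recognition optimization problems.
\newblock {\em Cybernetics and Systems Analysis}, 47:175--192, 2011.

\bibitem{Voracek24}
V.~Vor\'a\v{c}ek and T.~Werner.
\newblock Convergence of some convex message passing algorithms to a fixed point.
\newblock In {\em Intl.\ Conf.\ on Machine Learning}, PMLR 235, 2024.
\newblock arXiv:2403.07004.

\bibitem{Werner07}
T.~Werner.
\newblock A linear programming approach to max-sum problem: A review.
\newblock {\em IEEE Trans.\ Pattern Analysis and Machine Intelligence},
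  29(7):1165--1179, 2007.

\bibitem{Werner17}
T.~Werner.
\newblock On coordinate minimization of convex piecewise-affine functions.
\newblock Research Report CTU--CMP--2017--05, Czech Technical University in
  Prague, 2017.
\newblock arXiv:1709.04989.

\bibitem{WernerPrusa19}
T.~Werner and D.~Pr\r{u}\v{s}a.
\newblock Relative interior rule in block-coordinate minimization.
\newblock arXiv:1910.09488, 2019.

\end{thebibliography}

\end{document}
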